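# Truthful Power Procurement with XOR Bids: A Deterministic Subpolynomial Approximation and a Nearly Tight Communication Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—In each round of storage-assisted demand response, a grid buys at least $D$ units of energy from $M$ agents, each holding up to $K$ mutually exclusive (XOR) bids. The social cost of such a round is easy to approximate. However, no polynomial-time maximal-in-range auction has a finite ratio unless P = NP, so the standard route to truthfulness is closed. This work gives two results for a single round with private quantities and private integer costs of at most a public bound $U$. The first is a deterministic, truthful, polynomial-time auction that always meets the demand and has approximation ratio $N^{o(1)}$, where $N=\max\{MK,\log D\}$. The ratio depends neither on $U$ nor on the spread of prices. The second concerns two agents with arbitrary nondecreasing cost curves and $U=D$. With $s$ bits of worst-case communication, for $\Omega(\log^3 D)\le s\le D$, the best ratio of a deterministic or universally truthful auction is $\sqrt{D/s}$, up to a factor $O(\log^2 D)$. Polylogarithmic communication therefore yields ratio $1+\epsilon$ without incentives, but only $D^{1/2-o(1)}$ with them.

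## I. INTRODUCTION

A grid that expects a shortage can buy stored energy from the batteries attached to it. A battery can discharge to several depths, and only its owner knows what each depth costs. The natural market is a procurement auction in which each agent submits several quantity–cost pairs and wins at most one of them.

Zhou, Li and Wu [1] formulate this market and build an online auction from a one-round auction. They ask that the latter be truthful, run in polynomial time and approximate the social cost. Once agents hold several bids, two difficulties remain. Their ratio grows with the spread of the bid prices, and their incentive argument relies on a characterization that applies only to single-parameter agents.

The second difficulty leads to profitable manipulation. Let the demand be 2, let agent 1 hold the (quantity, cost) bids $(1,1),(2,4)$, and let agent 2 hold $(1,20),(2,20)$. Algorithm 2 of [1] gives a truthful agent 1 utility 1. By reporting $(1,11),(2,12)$, that agent sells two units for 20 and obtains utility 16.

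The usual remedy is a *maximal-in-range* auction, which optimizes exactly over a fixed set of outcomes and uses VCG payments [2]. It fails for covering problems [3]. If $\sum_i x_i=D$ and each agent $i$ offers only $x_i$ units, then $x$ is the only feasible outcome. A range with a finite ratio must therefore contain every such $x$, and optimizing over it is the NP-hard minimum knapsack problem.

We study what truthful auctions can achieve for this one-round problem.

**A positive result (Theorem 1).** For explicitly listed bids, there is a deterministic truthful polynomial-time auction with ratio
$$2^{O((\log N)^{3/4}\log\log N)}=N^{o(1)}.$$
To our knowledge, no deterministic truthful polynomial-time auction with a price-independent ratio has been published for this problem, even for $K=2$.

**A nearly tight barrier (Theorems 2 and 3).** With two agents and $K=U=D$, every deterministic or universally truthful $\alpha$-approximation needs $\Omega(D/\alpha^2)-O(1)$ bits in the worst case. A deterministic auction matches this trade-off up to logarithmic factors. The contrast with *selling* $D$ identical units is sharp: there, a deterministic truthful 2-approximation needs only polylogarithmically many queries to two bidders [4].

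The positive result starts from approximate VCG prices, raised enough that the agents' separate choices cover the demand. The danger is that many similar agents then accept the same expensive job. We prevent this by favoring a small sample from every large group of similar agents, which lowers the prices offered to the rest of the group. The sample must be deterministic, and no agent may influence its own price list. We construct it with a hat-guessing strategy played by blocks of agents.

Both results concern one round. The lower bound also constrains online auctions, whose horizon may be a single round. Theorem 1 is asymptotic, and its constants are far too large for practical use.

Sec. II discusses earlier work and Sec. III defines the model. Sec. IV develops two pricing tools, which Sec. V combines into the polynomial-time auction. Sec. VI proves the communication bounds, and Sec. VII concludes.

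## II. RELATED WORK

For single-minded agents, Briest *et al.* [5] give truthful fully polynomial approximation schemes for knapsack-type packing and covering problems. Kothari *et al.* [6] allow richer bids in reverse multi-unit auctions, but obtain only approximate truthfulness. For multi-parameter covering, Dughmi and Roughgarden [3] give additive guarantees and observe the range obstruction described above. Minooei and Swamy [7] avoid that obstruction for vertex cover by using thresholds computed from the other agents' bids. Our price lists share this form.

Forward multi-unit auctions are better understood. Dobzinski and Nisan [4] give a deterministic truthful PTAS for XOR bids and a 2-approximation for general valuations. Dobzinski and Dughmi [8] and Vöcking [9] give randomized approximation schemes. We borrow from them the idea of biasing the objective toward outcomes that tolerate rounding, and from [9] the use of a different VCG-like objective for each agent.

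Lavi *et al.* [10] prove a factor-2 barrier for two bidders when all units must be allocated. Polynomial gaps between truthful and unrestricted communication are known for public projects [11], and constant gaps for combinatorial auctions [12], [13]. Qiu [14] obtains polynomial bounds for combinatorial auctions under the stronger requirement of dominant strategies in the communication game. Our lower bound counts menus, following Dobzinski's taxation complexity [15], and uses a fooling set in the style of Nisan and Segal [16]. Its new ingredient is that one seller's menu must reveal where the other seller's cost curve jumps.

Aggarwal *et al.* [17] introduce hat puzzles to derandomize digital-goods auctions. Lemma 2 below is a two-color, modular relative of their parity strategy. We lift it to weighted samples and apply it to multi-parameter cost minimization.

## III. SYSTEM MODEL AND PRELIMINARIES

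### A. System Model

Write $[n]=\{1,\dots,n\}$. Logarithms are in base 2. The integers $M\ge2$, $D\ge2$, $K\ge1$ and $U\ge1$ are public.

Agent $i$ privately holds at most $K$ bids $(e,c)$ with $e\in[D]$ and $c\in\{0,\dots,U\}$, together with the null bid $(0,0)$. As in [1], oversupply is allowed. The agent's *cost curve* on $\{0,\dots,D\}$ is therefore
$$c_i(x)=\min\{c:(e,c)\text{ is a bid of }i,\ e\ge x\},$$
with $\min\emptyset=\infty$.

A *cover* is a vector $x$ of quantities with finite costs and $\sum_i x_i\ge D$. Its *surplus* is $\sum_i x_i-D$. A profile is *feasible* if it has a cover. We then fix a cheapest cover $o$ and denote its cost by $\mathrm{OPT}$.

TABLE I: Notation

| Symbol | Meaning |
|---|---|
| $q_i(\theta)$ | largest $x$ with $c_i(x)\le\theta$ |
| $S_i(\theta)$ | $\sum_{l\ne i}q_l(\theta)$ |
| $\theta^*$ | least $\theta\ge0$ with $\sum_l q_l(\theta)\ge D$ |

The number $\theta^*$ is an integer in $[0,U]$, and $\theta^*\le \mathrm{OPT}\le M\theta^*$. Since each agent's cost in $o$ is at most $\mathrm{OPT}$,
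$$z\ge o_i\ \text{ and }\ z+S_i(\theta)<D\quad\Longrightarrow\quad\theta<\mathrm{OPT}.\tag{1}$$

### B. Truthful Procurement Auction Design

**Definition 1.** (Truthful auction) A deterministic auction maps reports to quantities and payments. It is *truthful* if, for all reports of the others, an agent maximizes payment minus true cost by reporting its true bids. A *universally truthful* auction is a distribution over deterministic truthful auctions.

**Definition 2.** (Approximation) An auction is an *$\alpha$-approximation* if on every feasible profile it always returns a cover, with expected cost at most $\alpha\,\mathrm{OPT}$.

Both of our auctions are *price-list auctions*. Agent $i$ faces a nondecreasing function $P_i$ with $P_i(0)=0$, computed from the other agents' reports. It is assigned the largest maximizer $x_i$ of $P_i-c_i$ and is paid $P_i(x_i)$.

Such an auction is truthful, and all payments and truthful utilities are nonnegative. The quantity $x_i$ is the quantity of one of $i$'s bids. Moreover,
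$$P_i(z)-P_i(x_i)<c_i(z)-c_i(x_i)\qquad\text{for }z>x_i,\tag{2}$$
$$c_i(x_i)-c_i(z)\le P_i(x_i)-P_i(z)\le P_i(D)-P_i(z)\qquad\text{for all }z.\tag{3}$$
By (2), $x_i\ge q_i(0)$. Hence the outcome is a cover whenever $\theta^*=0$.

## IV. THE PRICE-LIST FRAMEWORK

### A. Prices That Meet the Demand

Let
$$Y=\{0\}\cup\{\lceil(1+1/M)^a\rceil:\ a\in\mathbb Z_{\ge0},\ (1+1/M)^a\le MD\}.$$
Then $|Y|\le2+M\log(MD)$. For an integer $\sigma\in[0,MD]$, let $y(\sigma)$ be the largest element of $Y$ not exceeding $\sigma$, and let $\psi(\sigma)$ count the elements of $Y$ exceeding $\sigma$. The geometric spacing gives
$$\sigma-y(\sigma)\le\sigma/M.\tag{4}$$

Given weights $w\in(0,1]^M$ and a unit $\eta>0$, put $\hat c_l(x)=\eta\lfloor w_lc_l(x)/\eta\rfloor$. The *residual cost* when agent $i$ supplies $x$ is
$$R_i(x)=\min\Big\{\sum_{l\ne i}\hat c_l(z_l)+\eta\,\psi\Big(x+\sum_{l\ne i}z_l-D\Big):\ x+\sum_{l\ne i}z_l\ge D\Big\}.$$
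This function is nonincreasing, its finite values are multiples of $\eta$, and
$$R_i(z)\le \mathrm{OPT}+\eta|Y|\qquad\text{for }z\ge o_i.\tag{5}$$

For a cap $H$, the value $\min\{R_i(x),H\}$ is obtained by the knapsack dynamic program. For each integer $p\le H/\eta$, it finds the largest total quantity that the others can supply at rounded cost at most $p\eta$. It needs only the largest $z$ with $\hat c_l(z)\le p\eta$, for each $l\ne i$ and each such $p$.

**Lemma 1.** Consider a feasible profile, and let $H\ge \mathrm{OPT}+\eta(|Y|+1)$. There is a cover $x^*$, with surplus $\sigma$, such that for every $i$ and every quantity $x<x_i^*-\sigma/M$,
$$c_i(x_i^*)-c_i(x)\le \frac{2\Delta}{w_i},\qquad\text{where }\Delta=\min\{R_i(x),H\}-R_i(x_i^*).$$

*Proof:* For a cover $z$, let $\Phi(z)=\sum_l\hat c_l(z_l)+\eta\psi(\sum_l z_l-D)$. Among the minimizers of $\Phi$, let $x^*$ have the largest surplus. Then
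$$\Phi(x^*)=\hat c_i(x_i^*)+R_i(x_i^*)\le\min\{\hat c_i(x)+R_i(x),\ H-\eta\}.$$
It follows that $\Delta\ge\hat c_i(x_i^*)-\hat c_i(x)$.

We next show that $\Delta\ge\eta$. Otherwise $R_i(x)=R_i(x_i^*)$. Let $z_{-i}$ attain $R_i(x)$, with surplus $\sigma'$, and put $\sigma''=\sigma'+x_i^*-x$. Then
$$\Phi(x_i^*,z_{-i})=\Phi(x^*)-\eta\big(\psi(\sigma')-\psi(\sigma'')\big).$$
Minimality forces $\psi(\sigma')=\psi(\sigma'')$, so $y(\sigma'')\le\sigma'$. The cover $(x_i^*,z_{-i})$ is also a minimizer, so $\sigma''\le\sigma$. By (4), $x_i^*-x=\sigma''-\sigma'\le\sigma/M$, a contradiction.

Finally, $w_i(c_i(x_i^*)-c_i(x))\le\hat c_i(x_i^*)-\hat c_i(x)+\eta\le2\Delta$. $\square$

If every agent supplies at least $x_i^*-\sigma/M$, the demand is met. Lemma 1 thus identifies sufficient incentives, provided all agents' prices include a term for one common weight vector.

### B. Ranking Agents Without Their Own Bids

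Consider a row of blocks, some colored *good*, some colored *near*, and the rest uncolored. Let $g(I)$ and $n(I)$ count the good and near blocks before block $I$. Let $p(I)$ count the pairs of blocks, both different from $I$, in which a near block precedes a good block. Define
$$h(I)=p(I)+n(I)-g(I).$$

**Lemma 2.** The value $h(I)$ does not depend on the color of $I$. The values of $h$ on the good blocks are distinct consecutive integers, and so are its values on the near blocks.

*Proof:* The first assertion is immediate. Let $p$ be the total number of near-before-good pairs, and $g$ the total number of good blocks. For a good block, $p(I)=p-n(I)$, so $h(I)=p-g(I)$. For a near block, $p(I)=p-(g-g(I))$, so $h(I)=p-g+n(I)$. $\square$

Now fix integers $C,J\ge1$ and $G\ge2$ with $G^J>M$. Put
$$\ell=\lceil\log M\rceil+1,\qquad B=4C(J+1)\ell,\qquad V=(J+1)^{2C}.$$
A *ranking rule* maps a tuple $\pi=(\pi_1,\dots,\pi_C)$ of orderings of the agents to a vector $r(\pi)\in\{0,\dots,J\}^M$. Given $\pi$, define
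$$\mathcal L_i=\{r(\pi'):\pi'\text{ differs from }\pi\text{ at most in the positions of }i\},$$
$$X_j=\{i:\ r_i=j\text{ for some }r\in\mathcal L_i\}.$$
The list $\mathcal L_i$ contains $r(\pi)$ and does not depend on the positions of $i$. The next lemma imitates giving each agent rank at least $j$ with probability $G^{-j}$.

**Lemma 3.** There is a ranking rule such that, for every $\pi$, every $t\in[C]$ and every integer $m\ge1$:

(a) $|\mathcal L_i|\le V$, and $\mathcal L_i$ is computable in time polynomial in $M$, $V$ and $G$.

(b) If $j\ge1$ and $4BmG^{j+1}\le M$, then the first $4BmG^{j+1}$ agents of $\pi_t$ include at least $m$ agents of rank at least $j$ in $r(\pi)$.

(c) For $0\le j\le J$, the first $mG^j$ agents of $\pi_t$ include at most $2VB^3Gm$ members of $X_j$.

A prefix of length greater than $M$ means all agents.

*Proof:* A *prefix family* consists of sets $E_{t,a}$, for $t\in[C]$ and $0\le a\le J$, where $E_{t,a}$ is a prefix of $\pi_t$ of length $G^a-1$, $G^a$ or $G^a+1$. The family is *exact* if every length is $G^a$. Each $E_{t,J}$ contains all agents.

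Fix a prefix family and $j\in[J]$. Give agent $l$ the *load*
$$u_l=\max\{G^{j-a}:\ a\ge j,\ l\in E_{t,a}\text{ for some }t\}\le1.$$
The total load is at most $2C(J+1)G^j$. Write $u(I)$ for the load of a set $I$.

For each height $d\in\{0,\dots,\ell-1\}$, split $[M]$ into blocks of $2^d$ consecutive indices, the last possibly shorter. These blocks form a binary tree. We run one *test* for each triple $(t,a,d)$ with $k:=G^{a-j}/(2B)\ge2$. Writing $E=E_{t,a}$, the test treats the blocks $I$ of height $d$ as follows.

- Agent $i\in I$ is *eligible* if $u(I\setminus\{i\})\le1$ and $|E\cap I\setminus\{i\}|\ge k-1$.
- Block $I$ is *good* if $u(I)\le1$ and $|E\cap I|\ge k$. All members of a good block are eligible.
- Block $I$ is *near* if it is not good but has an eligible member.
- Agent $i\in I$ *passes* if it is eligible and $h(I)$ is divisible by $\mu=\lceil G^j/(2\ell)\rceil$.

By Lemma 2, whether $i$ passes depends only on the family with $i$ deleted. Define $r_i(\pi)$ as the largest $j$ for which $i$ passes some test in the exact family, and as 0 if there is none.

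*Claim 1:* In any prefix family, the agents passing some test for $j$ have total load at most $2B^3$.

*Proof of Claim 1:* A colored block contains at least $k-1\ge k/2$ members of $E$, and $|E|\le2G^a$. So a test has at most $8BG^j$ colored blocks. By Lemma 2, at most $8BG^j/\mu+2\le16B\ell+2$ of them have $h$ divisible by $\mu$. Each has load at most 2, and there are at most $B/4$ tests. The total is at most $8B^2\ell+B\le2B^3$. $\square$

*Claim 2:* Property (b) holds.

*Proof of Claim 2:* Take the least $a$ with $G^{a-j}\ge4Bm$. Then $G^a<4BmG^{j+1}\le M$, so $a<J$ and $k\ge2m$. In the exact family, $E=E_{t,a}$ has $G^a$ members.

Call a block *light* if its load is at most 1. Singletons are light, so the maximal light blocks partition $[M]$. Each is the root or a child of a block that is not light. Each height has at most $2C(J+1)G^j$ blocks that are not light, so there are at most $BG^j$ maximal light blocks.

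Those with fewer than $k$ members of $E$ hold at most $kBG^j=G^a/2$ members in total. The others are good, and each holds at most $G^{a-j}$ members of $E$. There are thus at least $G^j/2$ good blocks, and some height has at least $\mu$ of them.

By Lemma 2, one of these has $h$ divisible by $\mu$. All its members pass, and at least $k\ge m$ of them lie in $E$. $\square$

*Claim 3:* Properties (a) and (c) hold.

*Proof of Claim 3:* Let $\pi'$ differ from $\pi$ only in the positions of $i$, and delete $i$ from the exact family of $\pi'$. For each $t$, this leaves prefixes of $\pi_t\setminus\{i\}$ with lengths
$$p_a=G^a-\mathbf 1[a\ge a_t]$$
for some $a_t\in\{0,\dots,J\}$. The exact family of $\pi'$ is determined by $(a_t)_{t\in[C]}$. Trying one position for each attainable value of each $a_t$ proves (a).

Let $a'_t\le J$ be the least $a$ such that $i$ is among the first $p_a$ agents of $\pi_t$. The same sets arise by deleting $i$ from the prefixes of $\pi_t$ with lengths
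$$G^a-\mathbf 1[a\ge a_t]+\mathbf 1[a\ge a'_t].$$
Over all choices of $(a_t,a'_t)_{t\in[C]}$, this formula gives at most $V$ prefix families of $\pi$. For $j\ge1$, every member of $X_j$ passes a test for $j$ in one of them.

Let $a$ be the least integer with $G^a>mG^j$, or $J$ if that is smaller. In each family, $E_{t,a}$ contains the first $mG^j$ agents of $\pi_t$. Each of these agents therefore has load at least $G^{j-a}\ge1/(mG)$. Claim 1 now gives (c) for $j\ge1$, and the case $j=0$ is trivial. $\square$

Claims 2 and 3 prove the lemma. $\square$

## V. THE POLYNOMIAL-TIME DEMAND RESPONSE AUCTION

### A. The Auction

In this section let $N=\max\{N_0,MK,\lceil\log D\rceil\}$, for an absolute constant $N_0$. Set
$$Q=N^8,\qquad J=\lceil(\log N)^{1/4}\rceil,\qquad G=\lfloor N^{1/J}\rfloor+1,$$
$$\Gamma=\lceil N^{1/J^2}\rceil,\qquad C=56J^2+1.$$
With $B$ and $V$ as in Lemma 3, put $L=96V\Gamma$ and $\Lambda=L^J$. Since $\log\Lambda=O(J^3\log(J+1)+(\log N)/J)$,
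$$J,\ G,\ \Gamma,\ B,\ V,\ \Lambda\ \le\ 2^{O((\log N)^{3/4}\log\log N)}.\tag{6}$$
Choose $N_0\ge100$ so that $30V\Lambda\le N$ whenever $N\ge N_0$. We also have $2\le\Gamma\le N$ and $|Y|\le3N^2$.

An agent's prices cannot depend on the magnitude of $\mathrm{OPT}$, which the agent influences. The auction therefore adds terms for every *scale* $\tau=Q^a\le U$, with $a\ge-3$ an integer.

**Algorithm 1: The price list $P_i$**

Start from $P_i=0$. For each scale $\tau$:

1. For each integer power $T$ of $\Gamma$ in $[\tau/Q,\tau Q^6]$, order the agents by decreasing
$$d_l(T)=q_l(\Gamma T)-q_l(T/2),$$
breaking ties by index. There are at most $C$ orderings; repeat one to obtain exactly $C$. Compute $\mathcal L_i$ from these orderings with $i$ omitted.

2. *(Main terms.)* For each $r\in\mathcal L_i$, form $R_i$ with weights $w_l=L^{-r_l}$ and unit $\eta=\tau/Q$. With $H=\tau Q^4$, let
$$F(x)=\max\{\tau,\min\{R_i(x),H\}\}.$$
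Add $\frac4{w_i}\big(F(0)-F(x)\big)$ to $P_i(x)$.

3. *(Bonuses.)* For each agent $l\ne i$, each quantity $e$ in a bid of $l$ (including 0), and each $y\in Y$, let
$$z=D-e-\sum_{l'\ne i,l}q_{l'}(\tau Q)+y.$$
If $z\in[D]$ and $z-1+S_i(\tau Q^2)<D$, add $\tau Q\cdot\mathbf 1[x\ge z]$ to $P_i(x)$.

The main terms supply the incentives of Lemma 1. The bonuses handle the case in which one agent bears almost the whole cost and the others must supply a cheap remainder.

### B. Feasibility, Social Cost and Truthfulness

**Theorem 1.** The price-list auction defined by Algorithm 1 is deterministic, truthful and individually rational, and its payments are nonnegative. It runs in time polynomial in $M$, $K$, $\log D$ and $\log U$. On every feasible profile it returns a cover of cost at most
$$2^{O((\log N)^{3/4}\log\log N)}\cdot \mathrm{OPT}.$$

*Proof:* Every term of $P_i$ is nondecreasing, vanishes at 0 and is independent of $i$'s report. This gives the incentive properties.

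There are $O(1+\log U)$ scales, each with at most $V\le N$ main terms and at most $M(K+1)|Y|\le6N^3$ bonuses. Each dynamic program has $H/\eta=Q^5$, and $P_i$ is needed at only $K+1$ points. The running time is therefore polynomial. Three claims establish the rest.

*Claim 1:* The outcome is a cover.

*Proof of Claim 1:* We may assume $\theta^*\ge1$. Take the scale with $\tau Q^2<\theta^*\le\tau Q^3$.

**Case 1:** Some agent $l$ has $\sigma:=x_l+S_l(\tau Q)-D\ge0$.

For $i\ne l$, consider step 3 with $e=x_l$ and $y=y(\sigma)$. It gives
$$z=q_i(\tau Q)-\sigma+y(\sigma)\in[\,q_i(\tau Q)-\sigma/M,\ q_i(\tau Q)\,].$$
Suppose $x_i<z$. Then $z\in[D]$, and
$$z-1+S_i(\tau Q^2)<\sum_{l'}q_{l'}(\tau Q^2)<D.$$
So the bonus is present. It pays $\tau Q\ge c_i(z)$ for moving to $z$, contradicting (2).

Thus $x_i\ge q_i(\tau Q)-\sigma/M$ for every $i\ne l$, and the total supply is at least $D$.

**Case 2:** $x_i+S_i(\tau Q)<D$ for every $i$.

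Let $\pi$ be the true tuple of orderings at scale $\tau$. Every list $\mathcal L_i$ contains $r(\pi)$. Apply Lemma 1 with the corresponding weights; its hypothesis holds because $\mathrm{OPT}\le M\tau Q^3$. Let $x^*$ and $\sigma$ be the resulting cover and surplus.

Suppose $x_i<x_i^*-\sigma/M$. Every completion of $x_i$ to a cover gives another agent a cost above $\tau Q$. Hence $R_i(x_i)\ge\tau Q/\Lambda-\eta\ge2\tau$, and so $F(x_i)=\min\{R_i(x_i),H\}\ge2\tau$. Since $F(x_i^*)\le\max\{\tau,R_i(x_i^*)\}$,
$$F(x_i)-F(x_i^*)\ge\min\{F(x_i)/2,\ \Delta\}\ge\Delta/2.$$
This main term alone pays at least $2\Delta/w_i\ge c_i(x_i^*)-c_i(x_i)$ for moving to $x_i^*$, contradicting (2).

Thus $x_i\ge x_i^*-\sigma/M$ for all $i$, and the demand is met. $\square$

Call a scale *live* if $\mathrm{OPT}/Q^5<\tau<2\,\mathrm{OPT}$. At most six scales are live.

*Claim 2:* Between $o_i$ and $D$, all terms of $P_i$ other than the main terms of live scales increase by at most $\mathrm{OPT}/N^4$ in total. Moreover, $c_i(x_i)\le26V\Lambda\,\mathrm{OPT}$.

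*Proof of Claim 2:* By (1), a bonus at a position $z>o_i$ requires $\tau Q^2<\mathrm{OPT}$. Summing over scales, these bonuses total at most $6N^3\cdot2\,\mathrm{OPT}/Q$.

By (5), every main term satisfies
$$R_i(z)\le \mathrm{OPT}+\tau/2\qquad\text{for }z\ge o_i.\tag{7}$$
If $\tau\ge2\,\mathrm{OPT}$, then $F$ equals $\tau$ from $o_i$ onward. The scales with $\tau Q^5\le \mathrm{OPT}$ contribute at most $4V\Lambda\sum_\tau\tau Q^4\le8V\Lambda\,\mathrm{OPT}/Q$. Together with the bonuses, this is at most $\mathrm{OPT}/N^4$.

In a live scale, (7) gives $F(o_i)-F(D)\le \mathrm{OPT}$. The live main terms therefore increase by at most $24V\Lambda\,\mathrm{OPT}$. Now apply (3) with $z=o_i$. $\square$

Claim 2 settles the case $\mathrm{OPT}=0$, so assume $\mathrm{OPT}>0$. Fix an integer power $T$ of $\Gamma$ with
$$\mathrm{OPT}/N^2\le T\le26V\Lambda\,\mathrm{OPT}.\tag{8}$$
Put $A_T=\{i:T<c_i(x_i)\le\Gamma T\}$ and $m=\lceil8\Lambda\,\mathrm{OPT}/T\rceil+1$.

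*Claim 3:* $|A_T|=O(JVB^4G^3m)$.

*Proof of Claim 3:* By (8), $T\in[\tau/Q,\tau Q^6]$ for every live $\tau$. So every live scale uses the ordering by $d_l(T)$.

Call agent $i$ *exceptional* if either of the following holds.

- $c_i(o_i)>T/2$.
- For some $j$, agent $i$ belongs to the set $X_j$ of some live scale and is among the first $4BmG^{j+2}$ agents in the ordering by $d_l(T)$.

At most $2\,\mathrm{OPT}/T\le m$ agents satisfy the first condition. By Lemma 3(c), with $4BmG^2$ in place of $m$, at most $48(J+1)VB^4G^3m$ satisfy the second. It suffices to show that every member of $A_T$ is exceptional.

Suppose $i\in A_T$ is not, and let $z=q_i(T/2)$. Then
$$o_i\le z<x_i,\qquad x_i-z\le d_i(T),\qquad c_i(x_i)-c_i(z)>T/2.$$
Fix a live scale and a vector $r=r(\pi')\in\mathcal L_i$, and let $j=r_i$. We bound what this main term pays between $z$ and $x_i$.

Since $i\in X_j$, at least $4BmG^{j+2}$ agents precede $i$ in the true ordering. Apply Lemma 3(b) to $\pi'$ with $j+1$ in place of $j$. It gives $m$ agents of rank at least $j+1$ in $r$. None of them is $i$, so they lie among the first $4BmG^{j+2}$ agents other than $i$. They therefore precede $i$ in the true ordering. Each such agent $l$ satisfies
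$$d_l(T)\ge d_i(T),\qquad w_l\le w_i/L.$$

Let $(z_l)_{l\ne i}$ attain $R_i(x_i)$, which is at most $2\,\mathrm{OPT}$ by (7). Since $\eta<2\,\mathrm{OPT}/Q$, an agent with $z_l>q_l(T/2)$ has
$$\hat c_l(z_l)\ge\frac T{2\Lambda}-\eta\ge\frac T{4\Lambda}.$$
There are at most $8\Lambda\,\mathrm{OPT}/T<m$ such agents. So one of the $m$ agents above has $z_l\le q_l(T/2)$.

Increase that agent's quantity by $x_i-z$. It remains at most $q_l(\Gamma T)$, and we obtain a completion of $z$ with the same surplus. Hence
$$R_i(z)\le R_i(x_i)+w_l\Gamma T.$$
Truncating $R_i$ to $[\tau,H]$ does not enlarge differences. This main term therefore increases by at most $4\Gamma T/L$ between $z$ and $x_i$.

There are at most $6V$ live main terms. By Claim 2 and (8),
$$P_i(x_i)-P_i(z)\le\frac{24V\Gamma T}{L}+\frac{\mathrm{OPT}}{N^4}\le\frac T4+\frac T{N^2}<\frac T2.$$
This contradicts (3). $\square$

Agents with cost at most $\mathrm{OPT}/N$ contribute at most $\mathrm{OPT}$ in total. By Claim 2, every other agent belongs to $A_T$ for one of the $O(\log N)$ values of $T$ in (8). Since $mT=O(V\Lambda\,\mathrm{OPT})$, Claim 3 bounds the social cost by
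$$O(\log N\cdot\Gamma JV^2B^4G^3\Lambda)\cdot \mathrm{OPT}.$$
The theorem follows from (6). $\square$

## VI. THE COMMUNICATION COST OF TRUTHFULNESS

Algorithm 1 reads every bid. Without incentives, much less information suffices. Each agent can send $q_i(0)$ and $q_i((1+\epsilon)^a)$ for $a=0,1,\dots,\lceil\log_{1+\epsilon}U\rceil$. These values determine its cost curve within a factor $1+\epsilon$. For two agents and $U=D$, this gives a $(1+\epsilon)$-approximation with $O(\epsilon^{-1}\log^2D)$ bits.

### A. A Lower Bound for Two Agents

Let $M=2$ and $K=U=D$. The possible types are then all nondecreasing curves with $c(0)=0$ and values in $\{0,\dots,D,\infty\}$.

A deterministic auction *uses $s$ bits* if its quantities are determined by the transcript of a protocol that exchanges at most $s$ bits on every input. A universally truthful auction uses $s$ bits if every auction in its support does. Payments may depend on the full types, so the bound below also covers protocols that are truthful only in ex-post equilibrium.

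**Theorem 2.** Let $M=2$, $K=U=D$, and let $\alpha\ge1$ be an integer. A deterministic or universally truthful $\alpha$-approximation that uses $s$ bits satisfies
$$s\ge\Big\lfloor\frac{D}{2112\,\alpha^2}\Big\rfloor-2.$$

*Proof:* Let $n=\lfloor D/(2112\alpha^2)\rfloor$, and assume $n\ge1$. Put $b=32\alpha+1$ and $W=8\alpha bn\le D/8$. For $a\in[D]$ and each $n$-element set $A\subseteq[D]$, define the following curves.

- For agent 1, $f_a(x)$ is $0$ for $x\le D-a$, is $4$ for $x=D-a+1$, and is $\infty$ beyond.
- For agent 1, $\bar f(x)=W$ for all $x\ge1$.
- For agent 2, $g'_a(x)$ is $0$ for $x<a$ and $32\alpha$ for $x\ge a$.
- For agent 2, $g_A(x)=b\,|A\cap[x]|$.

For a deterministic auction, call $a$ *sound* if agent 2 supplies less than $a$ on $(f_a,g'_a)$. Call $A$ *sound* if agent 1 supplies nothing on $(\bar f,g_A)$.

The optima of these two profiles are at most $4$ and $bn$, while unsound outcomes cost at least $32\alpha$ and $W$. By Markov's inequality, each $a$ and each $A$ is unsound with probability at most $1/8$. We can therefore fix an auction in the support for which at most a quarter of the positions and at most a quarter of the sets are unsound.

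At most half of all sets contain more than $n/2$ unsound positions. Let $\mathcal A$ consist of the sound sets that contain at least $n/2$ sound positions. Then $|\mathcal A|\ge\frac14\binom Dn$.

For $A\in\mathcal A$, let $P_A(x)$ be the largest payment that agent 1 can obtain against $g_A$ while supplying at most $x$. It is finite and nondecreasing, because the report $\bar f$ obtains quantity 0. Truthfulness and monotonicity of costs imply that the quantity assigned to any curve $f$ against $g_A$ maximizes $P_A-f$. Taking $f=\bar f$ gives
$$P_A(D)-P_A(0)\le W.\tag{9}$$
Write $\delta_A(a)=P_A(D-a+1)-P_A(D-a)$.

*Claim 1:* If $A\in\mathcal A$ and $a\in A$ is sound, then $\delta_A(a)\ge4$.

*Proof of Claim 1:* Against $f_a$, the report $g'_a$ obtains exactly $a-1$ units, by soundness and feasibility. Let $p'$ be its payment.

Suppose the report $g_A$ obtains at least $a$ units, with payment $p$. Truthfulness for $g_A$ gives $p-p'\ge b$, whereas truthfulness for $g'_a$ gives $p-p'\le32\alpha<b$.

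So on $(f_a,g_A)$ agent 2 supplies less than $a$, and agent 1 must supply $D-a+1$. This quantity maximizes $P_A-f_a$, which proves the claim. $\square$

By (9), $f_A(x)=\lfloor P_A(x)-P_A(0)\rfloor$ is a legal cost curve for agent 1.

*Claim 2:* Let $A,A'\in\mathcal A$. If $(f_A,g_A)$ and $(f_{A'},g_{A'})$ have the same transcript, then $|\delta_A(a)-\delta_{A'}(a)|<2$ for every $a$.

*Proof of Claim 2:* The inputs producing a given transcript form a rectangle. So agent 1 supplies the same quantity $x^*$ on $(f_{A'},g_A)$ and on $(f_A,g_{A'})$. The first profile gives, for every $x$,
$$P_A(x)-P_A(x^*)\le f_{A'}(x)-f_{A'}(x^*)<P_{A'}(x)-P_{A'}(x^*)+1.$$
The second gives the same inequality with $A$ and $A'$ exchanged. Thus $P_A-P_{A'}$ differs everywhere by less than 1 from its value at $x^*$. $\square$

Fix $A\in\mathcal A$ and let $Z=\{a:\delta_A(a)>2\}$. By (9), $|Z|\le W/2\le D/16$. By the two claims, every $A'\in\mathcal A$ with the same transcript has at least $n/2$ elements in $Z$.

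The fraction of $n$-element sets with this property is at most $2^n16^{-n/2}=2^{-n}$. There are at most $2^s$ transcripts, so $2^{s-n}\ge1/4$. $\square$

### B. A Nearly Matching Auction

Fix an integer $\gamma$ with $1\le\gamma\le\sqrt D$, and put $\beta=\gamma/(2D)\le1/2$.

**Algorithm 2: A price list computed from short messages**

Start from $P_i=0$. For each $\theta\in\{1,2,4,\dots\}$ with $\theta\le U$:

1. Pay $\beta\theta$ for each step from $x$ to $x+1$ such that $x+S_i(\theta/2)<D$.
2. Form $R_i$ with all weights 1 and unit $\eta=\theta\gamma^2/D$, and let $H=2M\theta+\eta(|Y|+1)$. Put $F(x)=\min\{R_i(x),H\}$ if $x+S_i(\beta\theta)<D$, and $F(x)=0$ otherwise. Add $2(F(0)-F(x))$ to $P_i(x)$.

**Theorem 3.** For all $M$, $K$, $D$ and $U$, Algorithm 2 defines a deterministic, truthful, individually rational auction with ratio $O(\gamma M^2\log(MD))$. It uses
$$O\big(M^2\,(D/\gamma^2+\log(MD))\log D\,\log(2U)\big)$$
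bits.

*Proof:* This is a price-list auction, so the incentive properties hold.

For each $\theta$, agent $l$ announces $q_l(\theta/2)$, $q_l(\beta\theta)$ and, for each integer $p\le H/\eta$, its largest quantity of rounded cost at most $p\eta$. These messages determine all price lists. Each agent then announces its choice. Since $H/\eta=2MD/\gamma^2+|Y|+1$, the communication is as stated.

*Claim 1:* On a feasible profile, the outcome is a cover.

*Proof of Claim 1:* Assume $\theta^*\ge1$, and take $\theta\le\theta^*<2\theta$. If $x_i<q_i(\beta\theta)$, then $x_i+S_i(\theta/2)<D$. The next step pays $\beta\theta$, which covers the whole cost of $q_i(\beta\theta)$ and contradicts (2). So $x_i\ge q_i(\beta\theta)$ for every $i$.

If some agent $l$ has $x_l+S_l(\beta\theta)\ge D$, the demand is met. Otherwise $F(x_i)=\min\{R_i(x_i),H\}$ for all $i$. Lemma 1 applies because $\mathrm{OPT}<2M\theta$. An agent with $x_i<x_i^*-\sigma/M$ would be paid at least $2\Delta$ for moving to $x_i^*$, again contradicting (2). $\square$

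*Claim 2:* $P_i(D)-P_i(o_i)=O(\gamma M\log(MD))\cdot\mathrm{OPT}$.

*Proof of Claim 2:* By (1), step 1 pays beyond $o_i$ only when $\theta<2\,\mathrm{OPT}$. These payments total at most $4D\beta\,\mathrm{OPT}=2\gamma\,\mathrm{OPT}$.

Also by (1), $F(o_i)=0$ unless $\theta<\mathrm{OPT}/\beta$. The values $\theta\le \mathrm{OPT}$ contribute $O(M+|Y|)\cdot\mathrm{OPT}$, because $F\le H\le(2M+|Y|+1)\theta$.

There remain $O(\log D)$ values with $\mathrm{OPT}<\theta<\mathrm{OPT}/\beta$. For each of them, (5) gives $F(o_i)\le \mathrm{OPT}+\eta|Y|$. Their units $\eta$ sum to at most $4\gamma\,\mathrm{OPT}$. $\square$

Summing (3) with $z=o_i$ over the agents proves the theorem. $\square$

**Corollary 1.** There is a constant $\kappa$ such that the following holds for $M=2$, $K=U=D$ and $\kappa\log^3D\le s\le D$. The best ratio of a truthful auction using $s$ bits is
$$\Omega\big(\sqrt{D/s}\big)\qquad\text{and}\qquad O\big(\sqrt{D/s}\,\log^2D\big),$$
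both for deterministic and for universally truthful auctions.

*Proof:* For the lower bound, round the ratio up and apply Theorem 2. For the upper bound, apply Theorem 3 with $\gamma=\lceil\kappa'\sqrt{D/s}\,\log D\rceil$. Choose the constant $\kappa'$ large, and then $\kappa$ large. Then $\gamma\le\sqrt D$, and the auction uses $O(s/\kappa'^2+\log^3D)\le s$ bits. $\square$

## VII. CONCLUSIONS

With explicitly listed XOR bids, one round of power procurement admits a deterministic truthful polynomial-time auction with a subpolynomial ratio, although efficient maximal-in-range auctions achieve no finite ratio unless P = NP. With detailed cost curves, short summaries are not enough: even for two agents, a constant ratio under deterministic or universal truthfulness requires worst-case communication linear in the demand.

This work does not determine whether explicit bids admit a deterministic constant ratio. Its guarantees concern social cost rather than total payment. The lower bound does not cover truthfulness in expectation or protocols that are short only on average.

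## REFERENCES

[1] R. Zhou, Z. Li, and C. Wu, "An online procurement auction for power demand response in storage-assisted smart grids," in *Proc. IEEE INFOCOM*, 2015.

[2] N. Nisan and A. Ronen, "Computationally feasible VCG mechanisms," *Journal of Artificial Intelligence Research*, 2007.

[3] S. Dughmi and T. Roughgarden, "Black-box randomized reductions in algorithmic mechanism design," in *Proc. IEEE FOCS*, 2010.

[4] S. Dobzinski and N. Nisan, "Mechanisms for multi-unit auctions," *Journal of Artificial Intelligence Research*, 2010.

[5] P. Briest, P. Krysta, and B. Vöcking, "Approximation techniques for utilitarian mechanism design," in *Proc. ACM STOC*, 2005.

[6] A. Kothari, D. Parkes, and S. Suri, "Approximately-strategyproof and tractable multi-unit auctions," in *Proc. ACM EC*, 2003.

[7] H. Minooei and C. Swamy, "Truthful mechanism design for multidimensional covering problems," in *Proc. WINE*, 2012; corrected version arXiv:1211.3201.

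[8] S. Dobzinski and S. Dughmi, "On the power of randomization in algorithmic mechanism design," in *Proc. IEEE FOCS*, 2009.

[9] B. Vöcking, "A universally-truthful approximation scheme for multi-unit auctions," in *Proc. ACM-SIAM SODA*, 2012.

[10] R. Lavi, A. Mu'alem, and N. Nisan, "Towards a characterization of truthful combinatorial auctions," in *Proc. IEEE FOCS*, 2003.

[11] C. Papadimitriou, M. Schapira, and Y. Singer, "On the hardness of being truthful," in *Proc. IEEE FOCS*, 2008.

[12] S. Assadi, H. Khandeparkar, R. Saxena, and S. M. Weinberg, "Separating the communication complexity of truthful and non-truthful combinatorial auctions," in *Proc. ACM STOC*, 2020.

[13] S. Ron, C. Thomas, S. M. Weinberg, and Q. Zhang, "Communication separations for truthful auctions: Breaking the two-player barrier," arXiv:2409.08241, 2024.

[14] F. V. Qiu, "The hardness of dominant strategy mechanism design, revisited," arXiv:2610.06773, 2026.

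[15] S. Dobzinski, "Computational efficiency requires simple taxation," in *Proc. IEEE FOCS*, 2016.

[16] N. Nisan and I. Segal, "The communication requirements of efficient allocations and supporting prices," *Journal of Economic Theory*, 2006.

[17] G. Aggarwal, A. Fiat, A. Goldberg, J. Hartline, N. Immorlica, and M. Sudan, "Derandomization of auctions," *Games and Economic Behavior*, vol. 72, no. 1, pp. 1–11, 2011.
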